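# Training Batch-Normalized ReLU Networks at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization prevents deep representations from collapsing, but with Gaussian weights it makes gradients grow exponentially with depth. Meterez et al. showed that orthogonal weights remove this growth for linear activations at initialization. We give a theory of *training* for *non-linear* batch-normalized networks of fixed width, without skip connections or activation shaping. With concatenated ReLUs and a mirrored orthogonal initialization, gradients remain bounded during training. Stochastic gradient descent (SGD) has an infinite-depth limit, described by a flow on the manifold of whitened batches. Gradient descent reduces the squared loss at a geometric, depth-independent rate as long as the samples remain separated and the readout remains non-degenerate. With one auxiliary output, both conditions hold forever. The network then fits almost every scalar labeling of any number of samples, at any width $d\ge2$ and outside the lazy regime. We also explain the implicit orthogonality bias observed by Meterez et al.

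## 1 Introduction

Does a deep network that is stable at initialization remain stable while it learns? For multi-layer perceptrons (MLPs) with batch normalization (BN) [13], even initial stability is difficult to obtain. BN orthogonalizes representations [11], but mean-field theory shows that it also causes exponential gradient growth under Gaussian weights [21].

Meterez et al. [17] found an exception. With linear activations, random orthogonal weights, and batch size equal to width, the expected log-gradient is bounded independently of depth. Their theorem ends at initialization. After one gradient step the weights are neither independent nor orthogonal, and their proof uses both properties.

Their experiments suggest three stronger statements: the speed of training does not depend on depth, non-linear networks can share this property, and SGD keeps the middle layers nearly orthogonal without any constraint. This leads to the question:

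> *Can a non-linear batch-normalized MLP of fixed width be trained in a number of steps that does not grow with its depth?*

**Contributions.** We show that it can, using the looks-linear initialization of [4] and a hidden-layer step size $\eta/\text{depth}$. First, for *all* weights within distance $K/\sqrt{\text{depth}}$ of initialization,
$$\log(\text{gradient norm of any layer})\le \mathcal O(1+K).$$
Second, after any fixed number of SGD steps,
$$\text{network output}=\text{output of a limit flow}+\mathcal O(\text{depth}^{-1/2}).$$
Third, under a margin condition on the targets, gradient descent on all layers satisfies
$$\text{loss at step }t\le(1-c\eta)^t\,(\text{initial loss})\qquad\text{for all }t,$$
with $c$ and $\eta$ independent of depth. One auxiliary output enforces this condition for almost all scalar labels. Finally, the gradient of a middle layer is tangent to the orthogonal group up to $\mathcal O(1/\text{depth})$.

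The theory has limitations. The batch size must exceed the width. The constants depend on the width and the data, and we do not make them explicit. Without the margin condition, convergence is proved only while the representations stay separated and the readout stays non-degenerate.

## 2 Related work

**Batch normalization and depth.** Joudaki et al. [14] prove that normalization decreases a log-determinant potential, the isometry gap. Meterez et al. [17] derive its exponential decay under orthogonal weights, and our Lemma A1 is a variant of these arguments. Soleymani et al. [20] show that the Lipschitz constant with respect to the weights can nevertheless be exponential in depth. A training guarantee must therefore control where the weights go. The convergence results for BN in [3, 7, 15] concern shallow models or stationary points. We know of no earlier depth-independent global guarantee for plain BN networks.

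**Looks-linear initialization.** Concatenated ReLUs are due to Shang et al. [19]. Balduzzi et al. [4] give them mirrored orthogonal weights, so that the activations initially cancel. Philipp et al. [18] study this as a remedy for exploding gradients. The cancellation ends after the first update, and our analysis concerns what follows.

**Infinite-depth limits.** Chizat [9] shows that deep residual networks behave as if infinitely wide, because their layers average independent random features. We follow his stochastic approximation strategy. The new difficulty is that a BN layer is not close to the identity: its Jacobian has a kernel, however large the depth.

**Global convergence.** Related guarantees for residual networks assume width at least proportional to the sample size [16], or a small initial loss that can be arranged by lifting and rescaling [5, 6]. Our margin is a non-linear analogue of the deficiency margin of Arora et al. [2]. To control long trajectories we use the Łojasiewicz criterion of Gassiat and Suciu [12, Corollary 2.5], which they apply to elliptic and step-two nilpotent control systems.

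## 3 Main results

Fix a width $d\ge2$ and a batch size $n>d$. A *batch* is a matrix with one column per sample. For batches we write $X^*=X^\top/n$ and $\langle X,X'\rangle=\operatorname{tr}(XX'^*)$, and their gradients and singular values refer to this normalization. Other matrices carry the Frobenius inner product. Both norms are written $|\cdot|$. We use $\dagger$ for adjoints, and $\operatorname{sym}$ and $\operatorname{skew}$ for symmetric and antisymmetric parts.

Let $J=I-\mathbf 1\mathbf 1^\top/n$. A $d\times n$ batch is *non-degenerate* if it is centered ($XJ=X$) and has rank $d$. We use BN with mean subtraction, $\operatorname{BN}(H)=\operatorname{diag}(HJH^*)^{-1/2}HJ$. The network is
$$X_{\ell+1}=\operatorname{BN}\big(W_\ell^+\sigma(X_\ell+\beta_\ell)+W_\ell^-\sigma(-X_\ell-\beta_\ell)\big),\qquad 0\le\ell<L,$$
with output $VX_L$, where $V\in\mathbb R^{k\times d}$. The shifts $\beta_\ell$ are added to every column.

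The activation $\sigma$ is ReLU (with $\sigma'(0)=1/2$), GELU, SiLU, softplus, or the linear function $x/2$. Each satisfies $\sigma(x)-\sigma(-x)=x$. Setting $\psi(x)=\sigma(x)+\sigma(-x)$ and $W^\pm_\ell=U_\ell\pm W_\ell$ gives
$$X_{\ell+1}=\operatorname{BN}\big(W_\ell X_\ell+U_\ell\,\psi(X_\ell+\beta_\ell)\big).\tag{1}$$
The linear case with $n=d+1$ is the network of [17], after identifying $\mathbf 1^\perp$ with $\mathbb R^d$.

**Initialization and training.** We initialize $W_\ell=Q_\ell$ and $U_\ell=0$. The $Q_\ell$ are Haar orthogonal, the $\beta_\ell$ are uniform on $[-1,1]^d$, and all are independent. The shifts are not trained. Gradient steps have size $\eta$ for $V$ and $\eta/L$ for $(W_\ell,U_\ell)$, which equals size $2\eta/L$ for $W_\ell^\pm$.

All depths use one infinite sequence $(Q_\ell,\beta_\ell)$. Constants that exist almost surely can thus be chosen deterministically with any prescribed probability below one. We write $O_P(a_L)$ for a quantity whose ratio to $a_L$ is bounded in probability as $L\to\infty$.

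### 3.1 Bounded gradients beyond initialization

Let $\mathcal B_K$ be the set of hidden weights with $\sum_\ell\big(|W_\ell-Q_\ell|^2+|U_\ell|^2\big)\le K^2/L$.

**Theorem 1.** *Let $X_0$ be non-degenerate. Almost surely there is a finite $C$ such that, for every $K$, all sufficiently large $L$, and all weights in $\mathcal B_K$,*
$$\sum_{\ell\le L}|X_\ell X_\ell^*-I|\le C(1+K),\qquad \max_\ell\Big\|\frac{\partial X_L}{\partial(X_\ell,W_\ell,U_\ell)}\Big\|\le e^{C(1+K)}.$$

The weights may depend arbitrarily on the initialization, so the theorem applies to trained networks.

*Proof idea.* BN never increases the distance to whitened batches, measured by the log-determinant potential. Certain blocks of layers decrease it by a fixed factor. Each perturbation is therefore forgotten geometrically, and the total deviation from whiteness is bounded. The log-norm of each layer's Jacobian is at most proportional to its deviation plus its perturbation.

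### 3.2 The infinite-depth limit of SGD

Set $P_0=I$ and $P_{\ell+1}=Q_\ell P_\ell$. The whitened batches form the Stiefel manifold
$$\mathcal M=\{Z:\ ZJ=Z,\ ZZ^*=I\},$$
with tangent projection $\Pi_Zh=h-\operatorname{sym}(hZ^*)Z$. We use the same formula off $\mathcal M$. In the untrained network with non-degenerate input $X$, the batches $P_\ell^\top X_\ell$ converge almost surely to a whitening $Z_\infty(X)\in\mathcal M$ (Appendix A).

Let $\omega=(P,\beta)$ consist of a Haar matrix and an independent uniform shift. For a control $\vartheta(s,\omega)\in\mathbb R^{d\times2d}$ with $s\in[0,1]$, define
$$F(\omega,Z)=\begin{pmatrix}Z\\ \psi(PZ+\beta)J\end{pmatrix},\qquad v(s,Z)=\Pi_Z\,\mathbb E_\omega\big[\vartheta(s,\omega)F(\omega,Z)\big].$$

Suppose step $t$ of SGD uses a non-degenerate batch $X^t$ and the loss $\mathcal L_t=f_t(VX_L)$, where $f_t$ is a $C^2$ function on centered batches. The batches and losses are fixed in advance. The *limit dynamics* starts from $\vartheta=0$ and a fixed readout $\bar V_0$. At step $t$ it solves
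$$\begin{aligned}\dot Z&=v(s,Z),&Z(0)&=Z_\infty(X^t),\\ \dot p&=-(\partial_Zv)^\dagger p,&p(1)&=\bar V^\top\nabla f_t(\bar VZ(1)),\end{aligned}\tag{2}$$
and updates
$$\begin{aligned}\vartheta(s,\omega)&\leftarrow\vartheta(s,\omega)-\eta\,\big(\Pi_{Z(s)}p(s)\big)F(\omega,Z(s))^*,\\ \bar V&\leftarrow\bar V-\eta\,\nabla f_t(\bar VZ(1))\,Z(1)^*.\end{aligned}\tag{3}$$

**Theorem 2.** *Fix $\eta>0$ and $t\ge0$, and initialize $V_0=\bar V_0P_L^\top$. After $t$ steps of SGD, the weights lie in $\mathcal B_K$ with $K=O_P(1)$. On the batch $X^t$,*
$$|V_tX_L-\bar V_tZ(1)|+\max_{\sqrt L\le\ell\le L}|P_\ell^\top X_\ell-Z(\ell/L)|=O_P(L^{-1/2}).$$

The initialization includes $V_0=0$. By conditioning on $V_0P_L$, it also includes an independent Gaussian or orthogonal readout. The batch $X^t$ may be unseen data.

*Proof idea.* We split each representation into its covariance and a point of $\mathcal M$. The covariance relaxes quickly in both the forward and backward passes, and it affects the point of $\mathcal M$ only at second order. That point moves slowly and averages the random bases $P_\ell$.

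### 3.3 Global convergence at a depth-independent rate

Now fix a non-degenerate $X_0$, a non-linear activation, and centered targets $Y\in\mathbb R^{k\times n}$ with $k\le d$. Let $\mathcal L=\frac12|VX_L-Y|^2$.

Call an iterate *$\kappa$-regular* if the columns of $X_L$ are pairwise at least $\kappa$ apart and the smallest singular value $s_k(V)$ is at least $\kappa$. Define the *margin*
$$\mathfrak m(Y)=\min\Big\{s_k(Y),\ \min_{i\ne j}\frac{|y_i-y_j|}{\sqrt{2n}}\Big\}.$$
This is the distance from $Y$ to the batches that have deficient rank or two equal columns.

**Theorem 3.** *Fix $\kappa,\epsilon>0$. Almost surely there are $c,\eta_0,K,L_0>0$ such that gradient descent has the following properties for all $L\ge L_0$, $\eta\le\eta_0$ and $|V_0|\le1/\kappa$.*

*(a) If the iterates before step $t$ are $\kappa$-regular, then iterate $t$ lies in $\mathcal B_K$ and $\mathcal L_t\le(1-c\eta)^t\mathcal L_0$.*

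*(b) If initially $|V_0X_L-Y|\le\mathfrak m(Y)-\epsilon$, these conclusions hold for every $t$, and the parameters converge to a point of zero loss.*

*Proof idea.* The tangent kernel need not remain near its initial value. However, on $\mathcal B_K$ the last $cL/(1+K)^2$ layers see almost the same representation through independent random features. They alone give $\|\nabla\mathcal L\|\gtrsim\sqrt{\mathcal L}/(1+K)$, in the norm matching our step sizes. Since $\int_0^\infty dK/(1+K)$ diverges, the loss is exhausted after a bounded path length.

## 4 Implications for training

### 4.1 Fitting any number of samples

**Corollary 4.** *Let $X_0$ be non-degenerate with distinct columns. Take $V_0=YX_L^*$, the result of one unit gradient step from $V=0$. For all large $\mu$, and then all large $L$, Theorem 3(b) applies to the following targets.*

*(a) $Y=\begin{pmatrix}y\\ \mu\,a^\top X_0\end{pmatrix}$, for any centered row of labels $y$ with $X_0y^\top\neq0$ and almost every $a\in\mathbb R^d$.*

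*(b) $Y=Y_0+\mu AX_0$, for any centered labels $Y_0$ with $k\le d$ rows and almost every $A\in\mathbb R^{k\times d}$.*

In (a), the second output reconstructs one linear function of the input, which keeps the samples apart. The first output converges to $y$. The row space of $X_L$ starts as that of $X_0$ and ends up containing $y$. It must therefore turn through an angle that does not shrink with $L$ or $\mu$, and that can be arbitrarily close to $\pi/2$. In this sense the network learns features.

Part (b) covers all labels, once the known term $\mu AX_0$ is subtracted from the output. It is an instance of lazy scaling [10].

### 4.2 The implicit orthogonality bias

A direction $G$ is tangent to the orthogonal group at $W$ exactly when $\operatorname{sym}(GW^\top)=0$.

**Theorem 5.** *In the setting of Theorem 2 there is $c>0$ such that, at step $t$,*
$$\big|\operatorname{sym}(\nabla_{W_\ell}\mathcal L_t\,W_\ell^\top)\big|+L\,|W_\ell^\top W_\ell-I|=O_P\big(e^{-c\ell}+e^{-c(L-\ell)}+1/L\big)$$
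*for each $\ell$, with constants independent of $\ell$. In contrast, $|\nabla_{W_\ell}\mathcal L_t|$ differs from the depth-independent profile $|\operatorname{skew}(pZ^*)|$, evaluated at $\ell/L$, by $O_P(L^{-1/2})$ on average over $\ell$.*

Middle layers thus receive gradients of order one wherever this profile is non-zero, yet these gradients are almost tangent. The reason is that the later BN layers erase a symmetric perturbation of the weights and transmit an antisymmetric one.

**Corollary 6.** *For the linear activation, $Z(1)=R_tZ_\infty(X^t)$, where $R_0=I$ and*
$$R_{t+1}=R_t\,e^{-\eta\Omega_t},\qquad\Omega_t=\operatorname{skew}\big(R_t^\top p(1)Z_\infty(X^t)^*\big).$$
*For full-batch least squares with $|Y|^2\le1/2$ and $\eta=1$, the distance from the limit output to the best linear fit at least halves at every step, whatever the conditioning of the data.*

Unconstrained SGD on the network of [17] therefore becomes Riemannian SGD on a single rotation of whitened data. Ablin [1] proved a related collapse for networks whose layers are constrained to be orthogonal.

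## 5 Discussion

**The role of normalization.** Each BN layer fixes only $d$ variances, but many layers in independent bases fix the whole covariance. The network then behaves like a residual network constrained to $\mathcal M$. Depth also supplies the random features that width usually provides.

**Open directions.** We do not know whether gradient descent avoids collisions between samples for generic data without an auxiliary output. By Theorem 3(a), collisions and degeneration of the readout are the only obstacles. Theorem 5 covers a fixed number of steps, and extending it to horizons that grow with depth is also open.

## Contents of the appendix

- Appendix A introduces coordinates and proves Theorem 1.
- Appendix B proves Theorem 2, Theorem 5 and Corollary 6.
- Appendix C proves Theorem 3 and Corollary 4.

Constants $C,c$ may depend on the data and the initialization sequence, but not on $L$, $K$ or the trained weights. Constants $C_K$ may also depend on $K$. The phrases "large $L$" and $o(1)$ are meant for fixed $K$, uniformly on $\mathcal B_K$.

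## A Whitening under weight perturbations

**Coordinates.** Write
$$W_\ell=Q_\ell+\tfrac1LP_{\ell+1}A_\ell P_\ell^\top,\qquad U_\ell=\tfrac1LP_{\ell+1}B_\ell,\qquad\theta_\ell=(A_\ell,B_\ell).$$
With $\|\theta\|^2=\frac1L\sum_\ell|\theta_\ell|^2$, the set $\mathcal B_K$ is $\{\|\theta\|\le K\}$. Training is gradient descent with step $\eta$ on $\theta$ and $\hat V=VP_L$, for the squared norm $\|\theta\|^2+|\hat V|^2$.

The pairs $\omega_\ell=(P_\ell,\beta_\ell)$, $\ell\ge1$, are independent copies of $\omega$. Define
$$\hat X_\ell=P_\ell^\top X_\ell,\qquad\Sigma_\ell=I+S_\ell=\hat X_\ell\hat X_\ell^*,\qquad Z_\ell=\Sigma_\ell^{-1/2}\hat X_\ell\in\mathcal M.$$
Let $\Delta_PS=P^\top\operatorname{diag}(PSP^\top)P$. This is an orthogonal projection on symmetric matrices. Put
$$N_P(\Sigma)=(\Delta_P\Sigma)^{-1/2}\,\Sigma\,(\Delta_P\Sigma)^{-1/2}.$$

By (1), layer $\ell$ adds $u_\ell=\frac1L\theta_\ell F_\ell$ to $\hat X_\ell$, where $F_\ell=F(\omega_\ell,\hat X_\ell)$. It then normalizes in the basis $P=P_{\ell+1}$. Thus the state $x_\ell=(Z_\ell,S_\ell)$ satisfies $x_{\ell+1}=\Psi_P(x_\ell,u_\ell)$, where $\Psi_P(Z,S,u)=(Z',S')$ is given by
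$$\hat X=(I+S)^{1/2}Z,\qquad\Sigma^+=I+S+2\operatorname{sym}(u\hat X^*)+uu^*,$$
$$I+S'=N_P(\Sigma^+),\qquad Z'=(I+S')^{-1/2}(\Delta_P\Sigma^+)^{-1/2}(\hat X+u).$$

Let $\Phi(\Sigma)=\operatorname{tr}\Sigma-d-\log\det\Sigma$ and $r=\sqrt\Phi$. The set $\mathcal S=\{r\le r(\Sigma_0)+2\}$ is compact and convex. On it, $r(\Sigma)$ is comparable to $|\Sigma-I|$. Moreover $r$ is Lipschitz there, because $|\nabla\Phi|=|I-\Sigma^{-1}|\le Cr$.

We use $\Psi_P$ on the convex domain where $Z$ is centered, $|Z|\le\sqrt d$, $I+S\in\mathcal S$, and $u$ is small. There it is smooth, with derivatives bounded uniformly in $P$. Expanding in $(S,u)$ gives
$$Z'=Z+\Pi_Zu+\mathcal E_1,\qquad S'=(I-\Delta_P)\big(S+2\operatorname{sym}(uZ^*)\big)+\mathcal E_2,\tag{4}$$
where the smooth remainders vanish to second order at $(S,u)=0$ for every $Z$.

Call $(P_1,\dots,P_m)$ *good* if $\|(I-\Delta_{P_m})\cdots(I-\Delta_{P_1})\|\le1/2$.

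**Lemma A1.** *Each $N_P$ is non-increasing for $r$. There are $m$ and $\gamma\in[1/2,1)$ such that $m$ independent Haar matrices are good with probability at least $1/2$, and every good tuple satisfies $r(N_{P_m}\circ\cdots\circ N_{P_1}\Sigma)\le\gamma\,r(\Sigma)$ on $\mathcal S$.*

*Proof.* Since $\operatorname{tr}N_P\Sigma=d$ and $\operatorname{tr}\Delta_P\Sigma=\operatorname{tr}\Sigma$,
$$\Phi(N_P\Sigma)=\Phi(\Sigma)-\Phi(\Delta_P\Sigma).\tag{5}$$
The fourth moments of a uniform unit vector give
$$\mathbb E|\Delta_PS|^2=\frac{(\operatorname{tr}S)^2+2|S|^2}{d+2}.$$
The product of $m$ projections therefore has expected squared Hilbert–Schmidt norm at most $d^2(d/(d+2))^m$. Choose $m$ to make this at most $1/8$, and apply Markov's inequality.

For a good tuple, consider the ratio of the final to the initial value of $r$. By (4) and $\Phi(I+S)=\frac12|S|^2+O(|S|^3)$, it is at most $3/4$ near $I$, uniformly in the tuple.

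If the ratio equals one at some $\Sigma\ne I$, then (5) gives successively $\Delta_{P_j}\Sigma=I$ for every $j$. The product of projections then fixes $\Sigma-I$, contradicting goodness. Compactness of $\mathcal S$ and of the set of good tuples gives $\gamma<1$. ∎

**Decay weights.** Divide the layers into consecutive blocks of length $m$. Let $q_{j,\ell}$ be $\gamma$ raised to the number of good blocks contained in layers $j,\dots,\ell-1$. The product of the projections $I-\Delta$ over these layers has norm at most $q_{j,\ell}$. Shifting an index by one changes $q$ by a factor of at most $1/\gamma$. Also,
$$q_{j,\ell}\,q_{\ell,i}\le q_{j,i}/\gamma,\qquad\mathbb Eq_{j,\ell}^2\le Ce^{-c(\ell-j)}.$$

The variables $w_j=\sum_{\ell\ge j}(1+\ell-j)q_{j,\ell}$ have bounded second moments. By the ergodic theorem for the shift by one block, $\frac1L\sum_{j<L}w_j^2$ converges almost surely to a finite constant. In particular, $\max_{j\le L}w_j=o(\sqrt L)$. Since $q_{j,\ell}$ is non-increasing in $\ell$, we also have $q_{j,\ell}\le2w_j/(1+\ell-j)^2$.

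**Lemma A2.** *For large $L$ and $\|\theta\|\le K$, the forward pass stays in the domain of $\Psi$, and $S_L=o(1)$. With $\theta_L=0$, the quantities $\rho_\ell=|S_\ell|+|\theta_\ell|/L$ satisfy*
$$\rho_\ell\le C\Big(q_{0,\ell}+\frac1L\sum_{j\le\ell}q_{j,\ell}|\theta_j|\Big),\qquad\sum_{\ell\le i\le L}\rho_\ell\,q_{\ell,i}\le C(1+K).\tag{6}$$

*Proof.* Suppose $r(\Sigma_j)\le r(\Sigma_0)+1$ for all $j<\ell$. Then $|u_j|\le C|\theta_j|/L\le CK/\sqrt L$, and layer $j$ increases $r$ by at most $C|\theta_j|/L$.

The maps $N_P$ preserve $\mathcal S$ and are uniformly Lipschitz on it. Comparison with the unperturbed block shows that a good block takes $r$ to at most $\gamma r+\frac CL\sum_{j\in\text{block}}|\theta_j|$. Hence
$$r(\Sigma_\ell)\le q_{0,\ell}\,r(\Sigma_0)+\frac CL\sum_{j<\ell}q_{j,\ell}|\theta_j|.$$
The last term is at most $CKL^{-1/2}\max_{j\le L}w_j=o(1)$. This closes the induction, and it gives $S_L=o(1)$ and the first bound in (6). The double sum is at most $C\big(w_0+\frac1L\sum_jw_j|\theta_j|\big)$, and Cauchy–Schwarz finishes the proof. ∎

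**Proof of Theorem 1.** By (6), $\sum_\ell\rho_\ell\le C(1+K)$, which gives the first claim. Since $\|\partial_xu_\ell\|\le C|\theta_\ell|/L$, expansion (4) yields
$$T_\ell:=\frac{\partial x_{\ell+1}}{\partial x_\ell}=\begin{pmatrix}I&0\\0&I-\Delta_{P_{\ell+1}}\end{pmatrix}+O(\rho_\ell).\tag{7}$$
Every product of consecutive $T_\ell$ therefore has norm at most $e^{C(1+K)}$. The remaining factors are $F_\ell$, $\partial_u\Psi$, and the derivatives of the coordinate change $\hat X\leftrightarrow(Z,S)$. All are bounded. ∎

We record three further consequences.

*Dependence on the weights.* For $\theta,\theta'\in\mathcal B_K$, put $\bar\rho_\ell=\rho_\ell+\rho'_\ell$. The mean value theorem for $\Psi$ and the Lipschitz property of $F$ give
$$x_{\ell+1}-x'_{\ell+1}=\begin{pmatrix}I&0\\0&I-\Delta_{P_{\ell+1}}\end{pmatrix}(x_\ell-x'_\ell)+O\Big(\bar\rho_\ell|x_\ell-x'_\ell|+\frac{|\theta_\ell-\theta'_\ell|}L\Big).\tag{8}$$
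By the discrete Grönwall inequality,
$$|x_\ell-x'_\ell|\le\frac{C_K}L\sum_{j<\ell}|\theta_j-\theta'_j|.\tag{9}$$

*The untrained limit.* At $\theta=0$, (4) and (6) give $|Z_{\ell+1}-Z_\ell|+|S_\ell|\le Cq_{0,\ell}$. Thus $Z_\infty(X_0)$ exists, and
$$|Z_\ell-Z_\infty(X_0)|\le Cw_0/\ell.\tag{10}$$

*Backpropagation.* Let $(p_\ell,\Lambda_\ell)=T_\ell^\dagger(p_{\ell+1},\Lambda_{\ell+1})$ be the gradient of the loss with respect to $(Z_\ell,S_\ell)$. By (4), the gradient with respect to $u_\ell$ is
$$g_\ell=\Pi_{Z_\ell}p_{\ell+1}+2\big[(I-\Delta_{P_{\ell+1}})\Lambda_{\ell+1}\big]Z_\ell+O\big(\rho_\ell\,|(p_{\ell+1},\Lambda_{\ell+1})|\big).\tag{11}$$
The training update is $\theta_\ell\leftarrow\theta_\ell-\eta\,g_\ell F_\ell^*$.

## B The infinite-depth limit

**Proof of Theorem 2.**

*Step 1: regularity of the limit.* We have $\mathbb E\|\partial_ZF(\omega,Z)-\partial_ZF(\omega,Z')\|\le C|Z-Z'|$. For ReLU this holds because the shifts have bounded density. Hence, if $\vartheta$ is bounded and Lipschitz in $s$ uniformly in $\omega$, both $v$ and $\partial_Zv$ are Lipschitz near $\mathcal M$.

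Since $v$ is tangent to $\mathcal M$, the forward equation and its adjoint [8] in (2) have unique solutions, and these are Lipschitz in $s$. The update (3) preserves the stated properties of $\vartheta$. By induction and Grönwall's inequality, all limit quantities up to step $t$ are also Lipschitz, in supremum norm, in the initial batches $Z(0)$ used so far.

Put $\ell_0=\lceil\sqrt L\rceil$. By (10), replacing each $Z_\infty(X^j)$ with the untrained $Z_{\ell_0-1}$ changes the limit by $O_P(L^{-1/2})$. We make this replacement. The limit is then independent of $(\omega_\ell)_{\ell\ge\ell_0}$.

*Step 2: induction hypothesis.* Write $s_\ell=\ell/L$ and $\vartheta_\ell=\vartheta(s_\ell,\omega_\ell)$. We prove by induction on the training step that
$$\max_\ell|\theta_\ell|=O_P(1),\qquad\frac1L\sum_\ell|\theta_\ell-\vartheta_\ell|+|\hat V-\bar V|=O_P(L^{-1/2}).\tag{12}$$
Both sides of each comparison agree initially. Assume (12) at the current step. Outside an event of arbitrarily small probability, Appendix A applies with a deterministic $K$. Below, $O(\cdot)$ hides factors that are $O_P(1)$ and independent of $\ell$.

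By (7), all $(p_\ell,\Lambda_\ell)$ are $O(1)$, and $\Lambda_\ell=(I-\Delta_{P_{\ell+1}})\Lambda_{\ell+1}+O(\rho_\ell)$. Together with (6), this gives $\rho_\ell=O(a_\ell)$ and $\Lambda_\ell=O(b_\ell)$, where
$$a_\ell=q_{0,\ell}+\frac1L\sum_{j\le\ell}q_{j,\ell}\ \ge\frac1L,\qquad b_\ell=q_{\ell,L}+\sum_{\ell\le j<L}q_{\ell,j}a_j.$$
The inequalities of Minkowski and Cauchy–Schwarz give
$$(\mathbb Ea_\ell^2)^{1/2}\le C(e^{-c\ell}+1/L),\qquad\mathbb Eb_\ell\le C(e^{-c\ell}+e^{-c(L-\ell)}+1/L).\tag{13}$$
In particular, $\sum_{\ell\le L}(a_\ell+b_\ell)=O_P(1)$ and $\sum_{\ell_0\le\ell\le L}a_\ell^2=O_P(1/L)$.

*Step 3: forward pass.* Let $e_\ell=Z_\ell-Z(s_\ell)$. By (9) with $\theta'=0$ and by (10), $e_{\ell_0}=O_P(L^{-1/2})$. For $\ell\ge\ell_0$, subtracting the Euler expansion of (2) from (4) gives
$$e_{\ell+1}-e_\ell=\frac{\xi_\ell}L+O\Big(\frac{|e_\ell|+|\theta_\ell-\vartheta_\ell|}L+a_\ell^2\Big),$$
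where
$$\xi_\ell=\big[\Pi_Z\vartheta_\ell F(\omega_\ell,Z)-v(s_\ell,Z)\big]_{Z=Z(s_\ell)}.$$
Conditionally on the limit, the $\xi_\ell$ are independent, centered and bounded. By Kolmogorov's maximal inequality, their largest partial sum is $O_P(\sqrt L)$. Grönwall's inequality and $\max_{\ell\ge\ell_0}a_\ell=O_P(L^{-1/2})$ give
$$\max_{\ell\ge\ell_0}\big(|e_\ell|+|\hat X_\ell-Z(s_\ell)|\big)=O_P(L^{-1/2}).\tag{14}$$

*Step 4: backward pass.* For ReLU, let $\chi_\ell$ indicate that $P_\ell\hat X_\ell+\beta_\ell$ and $P_\ell Z(s_\ell)+\beta_\ell$ have different sign patterns. For the other activations, set $\chi_\ell=0$.

If the maximum in (14) is at most $ML^{-1/2}$, then $\chi_\ell=1$ forces an entry of $P_\ell Z(s_\ell)+\beta_\ell$ to lie within $M\sqrt{n/L}$ of zero. The latter event has probability at most $CML^{-1/2}$. Markov's inequality yields $\frac1L\sum_{\ell\ge\ell_0}\chi_\ell=O_P(L^{-1/2})$.

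Let $e'_\ell=p_\ell-p(s_\ell)$. By (12) and (14), $e'_L=O_P(L^{-1/2})$. Now differentiate (4) in $Z$, including the dependence of $u_\ell$ on $Z$. The remainders contribute $O(a_\ell^2)$. The other terms of $\partial_ZS'$ are $O(1/L)$, and they multiply $\Lambda_{\ell+1}$. Therefore
$$e'_\ell-e'_{\ell+1}=\frac{\xi'_\ell}L+O\Big(\frac{|e'_{\ell+1}|+|e_\ell|+|\theta_\ell-\vartheta_\ell|+\chi_\ell+b_{\ell+1}}L+a_\ell^2\Big),$$
where
$$\xi'_\ell=\Big(\partial_Z\big[\Pi_Z\vartheta_\ell F(\omega_\ell,Z)-v(s_\ell,Z)\big]_{Z=Z(s_\ell)}\Big)^\dagger p(s_\ell).$$
These variables are again conditionally independent, centered and bounded. As in Step 3, $\max_{\ell\ge\ell_0}|e'_\ell|=O_P(L^{-1/2})$.

*Step 5: update.* By (11), $g_\ell=O(1)$ and
$$g_\ell=\Pi_{Z_\ell}p_{\ell+1}+O(a_\ell+b_{\ell+1}).\tag{15}$$
The first $\ell_0$ layers contribute $O(\ell_0/L)$ to an average over layers. Steps 3 and 4 therefore imply
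$$\frac1L\sum_\ell\Big|g_\ell F_\ell^*-\big(\Pi_{Z(s_\ell)}p(s_\ell)\big)F(\omega_\ell,Z(s_\ell))^*\Big|=O_P(L^{-1/2}).\tag{16}$$
The readout updates differ by $O_P(L^{-1/2})$, by (12) and (14). Thus (12) holds at the next step. The theorem follows from (12) and (14). ∎

**Proof of Theorem 5.** We have $\nabla_{W_\ell}\mathcal L=P_{\ell+1}g_\ell\hat X_\ell^*P_\ell^\top$. On $\mathcal M$, $(\Pi_Zp)Z^*=\operatorname{skew}(pZ^*)$. Hence (15) gives
$$\operatorname{sym}(g_\ell\hat X_\ell^*)=O(a_\ell+b_{\ell+1}).$$
Since $W_\ell=Q_\ell+O(1/L)$, the same bound holds for $\operatorname{sym}(\nabla_{W_\ell}\mathcal L\,W_\ell^\top)$.

Summing over the first $t$ updates bounds $\operatorname{sym}A_\ell$ by the corresponding terms for the earlier batches. Moreover,
$$L\,|W_\ell^\top W_\ell-I|=\big|2\operatorname{sym}A_\ell+A_\ell^\top A_\ell/L\big|.$$
The first claim now follows from (13) and Markov's inequality. The second is the first block of (16). ∎

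**Proof of Corollary 6.** When $\psi=0$, update (3) keeps $\vartheta=(A(s),0)$ with $A(s)$ antisymmetric. On $\mathcal M$ the flow is therefore $Z(s)=R(s)Z(0)$, where $\dot R=AR$ and $R(0)=I$. Set $R_t=R(1)$.

For antisymmetric $\Xi$, the curve $R(s)\Xi Z(0)$ solves the linearized equation, so its inner product with $p(s)$ is constant. Hence $\operatorname{skew}(p(s)Z(s)^*)=R(s)\Omega_tR(s)^\top$. The updated field $A-\eta R\Omega_tR^\top$ has flow $R(s)e^{-s\eta\Omega_t}$, as differentiation shows.

For least squares, put $H_t=\bar V_tR_t$ and $H_\star=YZ(0)^*$. With $\eta=1$, the updates give $H_{t+1}=H_\star e^{-\Omega_t}$ and $\Omega_t=\operatorname{skew}\big(H_\star^\top(H_t-H_\star)\big)$. Thus
$$|H_{t+1}-H_\star|\le|H_\star|^2\,|H_t-H_\star|\le\tfrac12|H_t-H_\star|.\qquad∎$$

## C Global convergence

Write $E=\hat V\hat X_L-Y$. Let $\mathcal J$ be its Jacobian with respect to $(\theta,\hat V)$, as computed by backpropagation, so that $\nabla\mathcal L=\mathcal J^\dagger E$. In the next two lemmas the readout lies in a fixed bounded set, on which the constants may depend. By (7), $\|\mathcal J\|\le C_K$ on $\mathcal B_K$.

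**Lemma C1 (Gradient lower bound).** *For each $\kappa>0$, almost surely there is $c_1>0$ such that, for every $K$ and all large $L$, every $\kappa$-regular point of $\mathcal B_K$ satisfies*
$$\|\nabla\mathcal L\|\ge\frac{c_1|E|}{1+K}.$$

*Proof.* We first show that the random features are linearly independent. Let $z_1,\dots,z_n$ be distinct. Suppose $\sum_ih_i\psi(\nu^\top z_i+b)=0$ for all unit vectors $\nu$ and all $|b|\le1$.

- For ReLU, fix $i$. Since $d\ge2$, there is $\nu$ with $|\nu^\top z_i|<1$ and all $\nu^\top z_j$ distinct. Only the $i$th term has a kink at $b=-\nu^\top z_i$, so $h_i=0$.
- For the other non-linear activations, $\psi$ is analytic and $\psi''$ is integrable with integral $2$. The identity extends to all $b$. Differentiating twice and taking Fourier transforms gives $\sum_jh_je^{\mathrm i\zeta\nu^\top z_j}=0$ for $\zeta$ near zero. Choosing distinct projections gives $h=0$.

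By compactness, $\mathbb E|h\,\psi(PZ+\beta)^*|^2\ge2\lambda|h|^2$ for some $\lambda>0$, all centered batches $h$, and all $Z\in\mathcal M$ with $\kappa/2$-separated columns.

Fix $\tau\in(0,1/3)$, and let $\mathcal W$ be the last $\lceil\tau L\rceil$ layers. Write $\psi_\ell=\psi(P_\ell Z+\beta_\ell)J$. These functions of $Z$ are uniformly bounded and Lipschitz, so the strong law of large numbers holds uniformly on $\mathcal M$. Taking differences of partial sums, for large $L$ and all such $h$ and $Z$,
$$\frac1{|\mathcal W|}\sum_{\ell\in\mathcal W}|h\psi_\ell^*|^2\ge\lambda|h|^2.\tag{17}$$

Next we bound $\varrho=\rho_L+\sum_{\ell\in\mathcal W}\rho_\ell$ using (6). The terms $q_{0,\ell}$ contribute $o(1)$. For $j<(1-2\tau)L$, the sum of $q_{j,\ell}$ over these $\ell$ is at most $w_j/(\tau L)$, so such indices also contribute $o(1)$. The remaining indices contribute at most $CK\big(\frac1L\sum_{(1-2\tau)L\le j<L}w_j^2\big)^{1/2}$. Convergence of the averages of $w_j^2$ gives
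$$\varrho\le CK\sqrt\tau+o(1).\tag{18}$$

We will choose $\tau$ so that $\varrho\le1$. Take $Z=Z_L$, whose columns are $\kappa/2$-separated because $S_L=o(1)$. By (4) and (7), for $\ell\in\mathcal W\cup\{L\}$,
$$|Z_\ell-Z|+|\hat X_\ell-Z|\le C\varrho,\qquad|(p_\ell,\Lambda_\ell)|\le C|E|,\qquad|p_\ell-p_L|\le C\varrho|E|.$$

Let $\Theta=I_n-Z^*Z$ and $h=p_L\Theta$. Since $Z\Theta=0$, equation (11) gives $g_\ell\Theta=h+O(\varrho|E|)$. Also,
$$g_\ell\Theta\psi_\ell^*=g_\ell\psi_\ell^*-(g_\ell Z^*)(Z\psi_\ell^*).$$
Up to $O(\varrho|E|)$, the matrices $g_\ell Z^*$ and $g_\ell\psi_\ell^*$ are the two blocks of $g_\ell F_\ell^*$. Hence $|h\psi_\ell^*|\le C|g_\ell F_\ell^*|+C\varrho|E|$. Taking root mean squares over $\mathcal W$ and using (17),
$$|h|\le C\tau^{-1/2}\|\nabla_\theta\mathcal L\|+C\varrho|E|.$$

Since $p_L=\Sigma_L^{1/2}\hat V^\top E$, regularity gives $|h|\ge\frac\kappa2|E\Theta|$. The readout gradient $EZ^*\Sigma_L^{1/2}$ has norm at least $\frac12|EZ^*|$. Finally, $|E|^2=|E\Theta|^2+|EZ^*|^2$. Together these imply
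$$|E|\le C\tau^{-1/2}\|\nabla\mathcal L\|+C\varrho|E|,$$
with $C$ independent of $K$ and $\tau$. Choose $\sqrt\tau=c_0/(1+K)$ with $c_0$ small. By (18), $\varrho\le1$ and $C\varrho\le1/2$ for large $L$, which proves the lemma. ∎

**Lemma C2 (Uniform linearization).** *Almost surely, for all $K,\varepsilon>0$ there is $\delta>0$ such that, for all large $L$,*
$$|E(\zeta')-E(\zeta)-\mathcal J(\zeta)(\zeta'-\zeta)|\le\varepsilon\|\zeta'-\zeta\|$$
*whenever the parameters $\zeta=(\theta,\hat V)$ and $\zeta'=(\theta',\hat V')$ have $\theta,\theta'\in\mathcal B_K$ and $\|\zeta'-\zeta\|\le\delta$.*

*Proof.* Take $1/\delta$ to be an integer. By (9), $\max_\ell|x_\ell-x'_\ell|\le C_K\delta$. Iterating the second component of (8) and using (6),
$$\sum_\ell|S_\ell-S'_\ell|\le C_K\delta\sum_{\ell\le i\le L}\bar\rho_\ell q_{\ell,i}+\frac CL\sum_\ell w_\ell|\theta_\ell-\theta'_\ell|\le C_K\delta.$$

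For ReLU, let $\chi_\ell$ indicate that the two networks have different sign patterns at layer $\ell$. Otherwise set $\chi_\ell=0$. At $(S,u)=0$, the derivative $\partial_x\Psi$ does not depend on $Z$. Consequently,
$$\|T_\ell-T'_\ell\|\le C\Big(|S_\ell-S'_\ell|+\bar\rho_\ell|x_\ell-x'_\ell|+\frac{|\theta_\ell-\theta'_\ell|+\chi_\ell|\theta_\ell|}L\Big).\tag{19}$$

We claim that $\frac1L\sum_\ell\chi_\ell\le C_K\delta$ for large $L$. Split the layers into $\delta^{-2}$ intervals of equal length, up to rounding. The total variation of $\ell\mapsto\hat X_\ell$ is at most $C\sum_\ell\rho_\ell\le C_K$. So at most $C_K/\delta$ intervals have variation above $\delta$, and they contain a fraction at most $C_K\delta$ of the layers.

On every other interval, $\hat X_\ell$ stays within $2\delta$ of one point $X^\circ$ of a fixed finite $\delta$-net. There, $\chi_\ell=1$ forces an entry of $P_\ell X^\circ+\beta_\ell$ to lie within $C_K\delta$ of zero. Apply the strong law to each interval, net point and integer multiple of $\delta$. Since the shifts have bounded density, this event occurs in a fraction at most $C_K\delta$ of the interval. The claim follows.

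By (19) and Cauchy–Schwarz, $\sum_\ell\|T_\ell-T'_\ell\|\le C_K\sqrt\delta$. Products of consecutive Jacobians are bounded by $C_K$, so telescoping shows that corresponding products differ by at most $C_K\sqrt\delta$. The remaining factors of $\mathcal J$ are Lipschitz in $(x_\ell,u_\ell,\hat V)$. Hence $\|\mathcal J(\zeta)-\mathcal J(\zeta')\|\le C_K\sqrt\delta$.

Integrate this bound along the segment from $\zeta$ to $\zeta'$, and take $\delta$ small. The chain rule holds almost everywhere on the segment also for ReLU, because $|f|'=\operatorname{sign}(f)f'$ almost everywhere for Lipschitz $f$. ∎

**Proof of Theorem 3.** (a) We have $|E_0|\le\bar E:=|Y|+\sqrt d/\kappa$. Since $S_L=o(1)$, any point of $\mathcal B_K$ with $|E|\le\bar E$ has $|V|\le2(|Y|+\bar E)$ for large $L$. Use both lemmas with this readout bound increased by one. The constant $c_1$ does not depend on $K$, so we may set
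$$K=\big\lceil2e^{2\bar E/c_1}\big\rceil,\qquad\varepsilon=c_1/(4K).$$
Take $\delta\le1$ from Lemma C2. Take $L$ large enough for that lemma, and for Lemma C1 at the radii $0,1,\dots,K$.

Let $G_t=\|\nabla\mathcal L_t\|$, and let $D_t=\eta\sum_{j<t}G_j$ be the path length. We show inductively that $D_t\le K-2$ and $|E_t|\le|E_0|$. If iterate $t$ is regular, Lemma C1 at radius $\lceil D_t\rceil$ gives
$$G_t\ge\frac{c_1|E_t|}{2+D_t}\ge\frac{c_1|E_t|}K.\tag{20}$$
For small $\eta_0$, the next step has length $\eta G_t\le\eta C_K\bar E\le\delta$, so it remains in $\mathcal B_K$. Lemma C2 and (20) then give
$$|E_{t+1}|^2\le|E_t|^2-2\eta G_t^2+2\varepsilon\eta G_t|E_t|+C_K\eta^2G_t^2\le|E_t|^2-\eta G_t^2.\tag{21}$$

If $E_t=0$, the iteration has stopped. Otherwise,
$$|E_t|-|E_{t+1}|\ge\frac{\eta G_t^2}{2|E_t|}\ge\frac{c_1}2\,\frac{D_{t+1}-D_t}{2+D_t}\ge\frac{c_1}2\log\frac{2+D_{t+1}}{2+D_t}.$$
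Summing gives $2+D_{t+1}\le2e^{2\bar E/c_1}\le K$, which closes the induction. By (20) and (21),
$$\mathcal L_{t+1}\le(1-\eta c_1^2/K^2)\,\mathcal L_t.$$

(b) If $|E_t|\le|E_0|\le\mathfrak m(Y)-\epsilon$, then $V_tX_L$ has smallest singular value at least $\epsilon$, and its columns are at least $\sqrt{2n}\,\epsilon$ apart. Since $|X_L|=\sqrt d$ and $|V_t|\le4|Y|$, iterate $t$ is $\kappa'$-regular with
$$\kappa'=\min\Big\{\kappa,\ \frac\epsilon{\sqrt d},\ \frac{\sqrt{2n}\,\epsilon}{4|Y|}\Big\}.$$
The induction in (a), run with $\kappa'$, therefore never stops. The path has finite length, so the parameters converge, and their limit has zero loss. ∎

**Proof of Corollary 4.** At initialization, $X_L$ has the same row space $\mathcal R$ as $X_0$, and $X_LX_L^*\to I$. Thus $V_0$ is bounded, and $V_0X_L$ converges to the row-wise projection of $Y$ onto $\mathcal R$.

(a) The projection of $y$ onto $\mathcal R$ is non-zero. Since $d\ge2$, for almost every $a$ the row $x=a^\top X_0$ has distinct entries and is not parallel to that projection. Hence
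$$\operatorname{dist}(y,\mathcal R)<\operatorname{dist}(y,\mathbb Rx).$$
The left side is the limiting initial residual, for every $\mu$. As $\mu\to\infty$, the gaps between the columns of $Y$ diverge, and $s_2(Y)\to\operatorname{dist}(y,\mathbb Rx)$. So $\mathfrak m(Y)$ eventually exceeds that residual.

(b) The limiting initial residual is at most $|Y_0|$. For almost every $A$ we have $\mathfrak m(AX_0)>0$, and
$$\mathfrak m(Y)\ge\mu\,\mathfrak m(AX_0)-|Y_0|\longrightarrow\infty.\qquad∎$$
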